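# Hierarchical Contextual Bandits at the Budget Boundary: The Exact Logarithmic Regret for Finite Context Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical contextual bandit shares $B$ recommendations among $T$ users. An upper level decides from the user's class whether to spend, and a lower level chooses the item. The regret bound of Yang, Li, Qin and Ye for this problem has an extra $\sqrt T$ term in the *boundary cases*, where the budget equals the expected demand of the best few classes. Logarithmic bounds have since been proved in related models, but they leave the optimal constant at a boundary undetermined.

We determine this constant for linear rewards with Gaussian noise, finitely many contexts with known distribution, distinct positive class values and unique best arms. Among consistent algorithms the optimal regret is $(C+o(1))\log T$, where $C$ is the value of a two-stage program. The first stage buys $\log T$ units of information at a price that is not yet known. The second stage is needed only if the arrivals leave a surplus, and it requires $\frac12\log T$ units. The boundary constant is at least $3/4$ of the smaller, and at most $5/4$ of the larger, of the two neighbouring non-boundary constants. Both factors are sharp.

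**Keywords:** contextual bandits, budget constraint, resource allocation, regret lower bound

## 1 Introduction

In a multi-armed bandit, the cost of exploring an arm is the reward lost by playing it. Under a budget, exploration also consumes a resource that could have served a later user. The value of that resource depends on who arrives later.

Yang, Li, Qin and Ye [1] study this problem for recommendation. Their method, HATCH, allocates the budget among user classes and runs a linear bandit inside each class. Following Wu et al. [2], they separate two cases. Usually one class is only partly funded, and its value is the price of the resource. In a boundary case the budget covers the best $k$ classes exactly, in expectation. Both papers add a $\sqrt T$ term there, which suggests that boundaries are much harder.

We ask exactly how much harder they are. At a boundary the price stays random. It equals the value of class $k$ if the budget turns out to be short, and the value of class $k+1$ if there is a surplus. Learning which classes to fund cannot wait, because a mistake costs order $T$. Learning how to use a surplus can wait, and a mistake there costs only order $\sqrt T$.

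We work with a fixed instance that has finitely many contexts, a known context distribution, distinct positive class values and unique best arms. Our contributions are as follows.

- We prove a lower bound $(C-o(1))\log T$ for every consistent algorithm under Gaussian noise. It covers the boundary, the window of width $\sqrt T$ around it, and surpluses of size $T^\gamma$ with $\frac12<\gamma<1$.
- We give one algorithm that attains $C$ in all these regimes, under any 1-sub-Gaussian noise.
- We show that a boundary can be 25% easier than both neighbouring non-boundary cases, or almost 25% harder than both, and that these are the extremes. It is never harder than both in the tabular model of [2].

Section 2 reviews earlier work and gives the setting. Section 3 describes the method, and Section 4 states the regret bounds. Section 5 contains examples, Section 6 the proofs, and Section 7 the conclusions.

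## 2 Related Work & Preliminaries

### 2.1 Multi-armed bandits

Lai and Robbins [7] found the optimal coefficient of $\log T$ for independent arms. Graves and Lai [8] expressed it for structured problems as the value of a semi-infinite linear program. Our program is a two-stage version of theirs. Our changes of measure use the data-processing argument in the form given in [9].

### 2.2 Contextual bandits

Without a budget, the optimal constant is known for linear bandits [10] and for linear contextual bandits with finitely many contexts [11, 12]. Our algorithm borrows the pattern of warm-up, design, test and fallback from [10, 13].

We use the following setting.

- In each round $t\le T$ an independent user arrives. The user's class is $j_t=j$ with probability $\phi_j>0$, for $1\le j\le J$. The context $x_t$ is drawn from a distribution $\mu_j$ with finite support.
- The agent sees $j_t$ and either skips or serves the user. At most $B$ users may be served. A skip gives no reward and no reward feedback.
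- When it serves, the agent sees $x_t$ and chooses an arm $a_t$ from a finite set, which may depend on the class. It receives $\langle f(j_t,x_t,a_t),\theta\rangle+\varepsilon_t$.

The features $f(j,x,a)$ span $\mathbb R^d$. The noise is drawn independently in each round from a centred 1-sub-Gaussian law, which may depend on $(j_t,x_t,a_t)$. The agent knows $T,B,\phi,\mu,f$, but not $\theta\in\mathbb R^d$.

The model of [1] has a separate parameter $\theta_{j,a}$ for each class and arm, with mean reward $x^\top\theta_{j,a}$. The *tabular* model of [2] has one context per class and a separate mean for each pair $(j,a)$. Making each context its own class gives per-user allocation with a shared parameter.

### 2.3 Bandit problems with resource constraints

General budgeted contextual bandits have worst-case bounds of order $\sqrt T$ [16, 17]. Wu et al. [2] obtained $O(\log T)$ away from boundaries and asked whether $\sqrt T$ can be improved on them. For known rewards, Arlotto and Gurvich [3] obtained bounded regret at every budget. Vera, Banerjee and Gurvich [4] obtained $O(\log T)$ with unknown type rewards, including at boundaries. Xu [6] gives an $O(\log^3T)$ bound for a re-solving method with linear rewards.

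These results do not identify the optimal constant. Exact constants are known in some budgeted models without random user arrivals [14, 15]. Our non-boundary constant is the Graves–Lai formula one would expect, and we include it for comparison. The contribution is the behaviour at and near a boundary, for which we know of no earlier exact result.

## 3 Method

A *plan* $e=(j,\pi)$ consists of a class $j=j(e)$ and a map $\pi$ from that class's contexts to arms. Choosing an arm after seeing the context is equivalent to choosing a plan before seeing it. The value of a plan and its divergence are

$$v_e(\theta)=\mathbb E_{x\sim\mu_j}\langle f(j,x,\pi(x)),\theta\rangle,\qquad D_e(\theta,\theta')=\tfrac12\,\mathbb E_{x\sim\mu_j}\langle f(j,x,\pi(x)),\theta-\theta'\rangle^2 .$$

Under $N(0,1)$ noise, $D_e$ is the Kullback–Leibler divergence of one use of $e$. The sum $\sum_eD_e$ is a positive definite quadratic form in $\theta-\theta'$. Also, $D_e(\theta,\theta')=0$ implies $v_e(\theta')=v_e(\theta)$.

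The value of class $j$ is $u_j=\max_{j(e)=j}v_e(\theta)$. We call $\theta$ *regular* if each class $j$ has a unique best plan $e_j$ and, after relabelling, $u_1>\dots>u_J>0$. We write $q_i=\phi_1+\dots+\phi_i$.

Let $U$ be the agent's expected total reward. Let $U^*$ be the largest expected reward of an agent that follows the same protocol and knows $\theta$. The regret is $R(T,B)=U^*-U$.

We fix a budget sequence with $B/T\to\rho\in(0,1)$. An algorithm is *consistent* if $R(T,B)=o(T^\alpha)$ for every $\alpha>0$ and every $\theta\in\mathbb R^d$. Throughout, $T$ is large, $\ell=\log T$, and implicit constants may depend on the instance.

### 3.1 Resource allocation level

#### 3.1.1 Allocation with a given ranking

Let $W$ be the sum of the $B$ largest numbers among $(u_{j_1})_+,\dots,(u_{j_T})_+$. This is the best total value of any assignment of plans to at most $B$ users. If plan $e$ is used $N_e$ times, the *loss* is

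$$L=W-\sum_eN_ev_e(\theta)\ge0 .$$

A *ranking* is a list $\hat e_1,\dots,\hat e_J$ with one plan from each class. Let $\hat q_i$ be the total probability of its first $i$ classes. With $b$ units and $\tau$ rounds left, the *Budget-Ratio rule* serves the class of rank $i$ when $b\ge1$ and either $i=1$ or $b/\tau\ge(\hat q_{i-1}+\hat q_i)/2$. It then uses plan $\hat e_i$.

**Fact ([3], Theorem 1).** Suppose that serving rank $i$ earns $w_i$, where $w_1>\dots>w_J>0$. From any state with $b\le\tau$, the rule's expected earnings are within $c_\phi w_1$ of the expected sum of the $b$ largest remaining values. The constant $c_\phi$ depends only on $\min_j\phi_j$.

The rule depends only on the ranking, so by continuity the bound also holds for $w_1\ge\dots\ge w_J\ge0$. It is trivial when $b>\tau$.

Let $\Theta(\hat e_1,\dots,\hat e_i)$ be the open set of parameters for which the first $i$ entries of the ranking are strictly correct. This means that:

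- $v_{\hat e_1}>\dots>v_{\hat e_i}>0$;
- each of these plans is the unique best plan of its class;
- every plan of the other classes has value below $v_{\hat e_i}$.

For $i=0$ the set is $\mathbb R^d$. For regular $\theta$, write $\Theta_i=\Theta(e_1,\dots,e_i)$.

**Lemma 1.**

(a) For every $\theta$, we have $R\le\mathbb EL\le R+O(1)$.

(b) Suppose $\theta\in\Theta(\hat e_1,\dots,\hat e_i)$, and run the Budget-Ratio rule from state $(b,\tau)$. Its expected loss on the remaining problem is $O(1+\mathbb E(b-Z)_+)$, where $Z$ counts the remaining users of the first $i$ ranks.

#### 3.1.2 Position of the budget

For regular $\theta$, define

$$k=\max\{i\ge0:\ q_iT\le B+T^{2/3}\},\qquad s=B-q_kT,$$

$$p_T=\Phi\Big(\frac{s}{\sqrt{Tq_k(1-q_k)}}\Big),\qquad \gamma_T=\frac{\log\max\{s,\sqrt T\}}{\log T}. \tag{1}$$

Here $\Phi$ is the standard normal distribution function, and $p_T=1$ if $k=0$. We have $k\le J-1$ and

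$$-T^{2/3}\le s<\phi_{k+1}T-T^{2/3}. \tag{2}$$

The number $p_T$ approximates the probability that the best $k$ classes leave a surplus. The scale of that surplus is $T^{\gamma_T}$.

### 3.2 Personalized recommendation level

#### 3.2.1 The exploration program

Let $\theta$ be regular. When the resource has price $u_i$, one use of plan $e$ costs

$$g^i_e=\max\{u_{j(e)},u_i\}-v_e(\theta).$$

This vanishes exactly on $e_1,\dots,e_i$. The harmful parameters that these free plans cannot detect form the set

$$\mathrm{Alt}_i=\big\{\theta':\ D_{e_j}(\theta,\theta')=0\text{ for all }j\le i,\ \text{ and }\ v_e(\theta')>\max\{u_{j(e)},u_i\}\text{ for some }e\big\}.$$

The class values in this definition are those of $\theta$. Note that $\mathrm{Alt}_i\cap\Theta_i=\emptyset$. We set $g^0=0$ and $\mathrm{Alt}_0=\emptyset$. Define

$$\mathcal N_i=\Big\{\eta\ge0:\ \sum_e\eta_eD_e(\theta,\theta')\ge1\text{ for all }\theta'\in\mathrm{Alt}_i\Big\},\qquad C_i=\inf_{\eta\in\mathcal N_i}\langle\eta,g^i\rangle .$$

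Each $\mathcal N_i$ is upward closed and contains all large multiples of the all-ones vector $\mathbf 1$. The two-stage program is

$$C_k(p,\gamma)=\inf\Big\{(1-p)\langle\eta,g^k\rangle+p\langle\xi,g^{k+1}\rangle:\ \eta\in\mathcal N_k,\ \ \xi\in\gamma\mathcal N_{k+1},\ \ \xi\ge\eta\Big\}. \tag{3}$$

The vector $\eta\log T$ is the early exploration. It is increased to $\xi\log T$ if there is a surplus.

The next lemma shows that finite weights on the free plans suffice. For an open set $\Theta$, let

$$I(\eta,\vartheta,\Theta)=\inf_{\theta'\notin\Theta}\sum_e\eta_eD_e(\vartheta,\theta'),$$

with $\inf\emptyset=\infty$. Its square root is a distance to the complement of $\Theta$ in a seminorm, so it is continuous in $\vartheta$. Let $\mathbf 1_{\le i}$ be the indicator vector of $\{e_1,\dots,e_i\}$.

**Lemma 2.** Let $i\le i'$ and $\eta\ge0$. Suppose $\sum_e\eta_eD_e(\theta,\theta')\ge1$ for every $\theta'\in\mathrm{Alt}_i$ that has $D_{e_j}(\theta,\theta')=0$ for all $j\le i'$. Then for every $\epsilon>0$ and all large $m$,

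$$I(\eta+\epsilon\mathbf 1+m\mathbf 1_{\le i'},\theta,\Theta_i)>1 .$$

#### 3.2.2 Testing a ranking

Given a sample, let $V$ be the sum of the outer products of its features, and let $\hat\theta$ be a least-squares estimate. The sample *certifies $\Theta$ at level $c\in[\frac12,1]$* if

$$\inf_{\theta'\notin\Theta}\tfrac12\|\hat\theta-\theta'\|_V^2\ge c\ell+\sqrt\ell .$$

**Lemma 3.** Suppose each plan is sampled a fixed number of times and $\theta\notin\Theta$. The probability of certifying $\Theta$ at level $c$ is at most $3(2\ell)^{d/2}\exp(-\sqrt\ell)\,T^{-c}$.

To *sample* quotas $(n_e)$, the agent serves each arriving user with a plan of that class whose quota is unfilled, and records the result. It continues until all quotas are filled.

A user whose class has no unfilled quota receives the *default action*. In step 1 below, the default is to skip. Afterwards it is to use $\hat e_i$ on the class of rank $i\le\hat k$ and to skip the other classes. All users are skipped once the budget is empty.

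**Algorithm 1 (two-stage exploration).** Let $\kappa=\log\ell$.

1. Sample each plan $\lceil\sqrt\ell\rceil$ times and compute a least-squares estimate $\tilde\theta$. Rank the classes and choose their best plans under $\tilde\theta$, breaking ties by a fixed rule. Let $\hat g^i$, $\hat\Theta_i$ and $\hat k,\hat s,\hat p,\hat\gamma$ be the resulting costs, sets and quantities (1).
2. Minimize $(1-\hat p)\langle\eta,\hat g^{\hat k}\rangle+\hat p\langle\xi,\hat g^{\hat k+1}\rangle$ subject to
$$\kappa^{-1}\mathbf 1\le\eta\le\xi\le\kappa\mathbf 1,\qquad I(\eta,\tilde\theta,\hat\Theta_{\hat k})\ge1+\kappa^{-1},\qquad I(\xi,\tilde\theta,\hat\Theta_{\hat k+1})\ge\hat\gamma+\kappa^{-1}.$$
If this is infeasible, go to the fallback.
3. Take a fresh sample with quotas $\lceil\eta_e\ell\rceil$. If it does not certify $\hat\Theta_{\hat k}$ at level 1, go to the fallback.
4. If $\hat s\le T^{2/3}$, take the default action until $\lceil T^{3/4}\rceil$ rounds remain.
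5. If now $b>\hat q_{\hat k}\tau-T^{2/5}$, extend the sample of step 3 to quotas $\lceil\xi_e\ell\rceil$. If the extended sample does not certify $\hat\Theta_{\hat k+1}$ at level $\hat\gamma$, go to the fallback.
6. Run the Budget-Ratio rule to the end.

*Fallback.* Take $\lceil\ell^2\rceil$ fresh samples of each plan. Choose plans and rank classes by sample means, and run the Budget-Ratio rule to the end. When the rule selects a plan with nonpositive sample mean, skip the user but still decrease the rule's budget counter.

## 4 Regret Analysis of Two-Stage Exploration

**Theorem 1.** In the setting of Section 2.2, let $\theta$ be regular and let $B/T\to\rho\in(0,1)$. Suppose that in (1) the index $k$ is eventually constant, $p_T\to p$ and $\gamma_T\to\gamma$.

(a) Under $N(0,1)$ noise, every consistent algorithm satisfies
$$\liminf_{T\to\infty}R(T,B)/\log T\ge C_k(p,\gamma).$$

(b) Under 1-sub-Gaussian noise, Algorithm 1 satisfies
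$$\limsup_{T\to\infty}R(T,B)/\log T\le C_k(p,\gamma).$$
Its regret is $O(\log^2T)$ at every parameter, regular or not, so it is consistent.

With budgets rounded down, the optimal constant is therefore as follows.

1. **(Non-boundary cases)** If $B=\rho T$ with $q_{i-1}<\rho<q_i$, it is $C_{i-1}(1,1)=C_i$.
2. **(Boundary cases)** If $B=q_kT$, it is $C_k(\frac12,\frac12)$.
3. **(Critical window)** If $B=q_kT+z\sqrt{Tq_k(1-q_k)}$, it is $C_k(\Phi(z),\frac12)$.
4. **(Polynomial surplus)** If $B=q_kT+T^\gamma$ with $\frac12<\gamma<1$, it is $C_k(1,\gamma)$.

The two neighbours of the boundary $q_k$ thus have constants $C_k$ and $C_{k+1}$.

**Theorem 2.** For regular $\theta$ and $1\le k\le J-1$,

$$(1-p)C_k+p\gamma C_{k+1}\ \le\ C_k(p,\gamma)\ \le\ C_k+p\gamma C_{k+1}. \tag{4}$$

In particular,

$$\tfrac34\min\{C_k,C_{k+1}\}\ \le\ C_k(\tfrac12,\tfrac12)\ \le\ \tfrac54\max\{C_k,C_{k+1}\}.$$

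Neither factor can be improved, even with three classes and a separate parameter for each class and arm.

The proof of Theorem 1 has three steps, which are carried out in Section 6.

*Step 1: Partition of regret.* Exploration is charged at the rates $g^k$ after a shortage and $g^{k+1}$ after a surplus. These events have limiting probabilities $1-p$ and $p$. They are asymptotically independent of the first $T/\log T$ rounds.

*Step 2: Two information constraints.* A consistent algorithm must collect $\log T$ units of information against $\mathrm{Alt}_k$ within those first rounds. Given a surplus, it must collect $\gamma\log T$ units against $\mathrm{Alt}_{k+1}$ by the end.

*Step 3: Attainment.* Algorithm 1 collects these amounts at asymptotically minimal cost. Its other rounds contribute $o(\log T)$.

## 5 Examples

### 5.1 The tabular model

Here plans are pairs $(j,a)$ with separate parameters. Thus $\eta\in\mathcal N_i$ exactly when $\eta_e\ge2/(g_e^i)^2$ for every $e$ with $g^i_e>0$. For $k\ge1$, program (3) separates over plans and gives

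$$C_k(p,\gamma)=(1-p)\sum_{e:\,g^k_e>0}\frac2{g^k_e}+p\sum_{e:\,g^{k+1}_e>0}\max\Big\{\frac{2\gamma}{g^{k+1}_e},\ \frac{2g^{k+1}_e}{(g^k_e)^2}\Big\}. \tag{5}$$

Since $g^{k+1}\le g^k$, this is at most $(1-p)C_k+pC_{k+1}$. A tabular boundary is therefore never harder than both of its neighbours.

**The factor $3/4$ is attained.** Take three classes with one arm each. Let $u_1-u_2=1$, $u_2-u_3=y\le1$ and $k=1$. Then

$$C_1=2+\frac2{1+y},\qquad C_2=\frac2y,\qquad C_1(\tfrac12,\tfrac12)=\frac{C_1}2+\frac1{2y}.$$

For $y=(\sqrt5-1)/2$ we get $C_1=C_2=2/y$, and the boundary constant is $3/(2y)$.

**Late exploration is necessary.** Take the same family with $B=\lfloor q_1T\rfloor$ and Gaussian noise. Suppose a consistent algorithm serves class 3 only $o(\log T)$ times in expectation after round $T/\log T$. The limit vectors in Section 6.4 then satisfy $\eta_{e_3}=\xi_{e_3}\ge1/y^2$. By (8), the algorithm's constant is at least $1/(2y^2)$. The optimum is at most $2+1/(2y)$, so the ratio is unbounded as $y\to0$.

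### 5.2 A boundary harder than both neighbours

Fix $n\ge2$, and let $\epsilon>0$ be sufficiently small in terms of $n$. There are three classes with separate parameters, and $k=1$. Classes 1 and 3 have one context and one arm.

Class 2 has arms $0,\dots,n^2$. Their parameters $\theta_a\in\mathbb R^2$ are distinct points on the circle of radius $n+1$ about the origin. We take $\theta_0=(n+1,0)$, and all the others have first coordinate in $[0,1]$.

The context $x_0=(1,0)$ has probability $1-\epsilon$. The remaining probability is spread over a fixed set of other unit vectors. This set consists of two linearly independent vectors for each arm $a$, so close to the direction of $\theta_a$ that $a$ is their unique best arm. Then $u_2=n+1-O_n(\epsilon)$. Set $u_1=u_2+1$ and $u_3=u_2-1/n$.

**The right neighbour.** The plan $e_2$ identifies every $\theta_a$. Only class 3 needs paid exploration, so $C_2=2n$.

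**The left neighbour.** Put weight $2/n^2$ on each plan "always play $a$" with $a\ge1$. Put weight 8 on "always play 0" and weight 2 on class 3.

Suppose $\theta'$ has weighted divergence below 1. Write $h_a=\theta'_a-\theta_a$ and $\|h\|^2=\mathbb E_{x\sim\mu_2}(x^\top h)^2$. Then $\|h_0\|<\frac12$, and $\|h_a\|<n$ for $a\ge1$. Class 3 moves by less than 1, so it stays below $u_1$. By Cauchy–Schwarz, a class-2 plan that plays $a$ at $x_0$ has value under $\theta'$ at most

$$x_0^\top\theta_a+\|h_a\|+O_n(\sqrt\epsilon)\le n+\tfrac32+O_n(\sqrt\epsilon)<u_1.$$

Hence $\theta'\notin\mathrm{Alt}_1$, and the weights lie in $\mathcal N_1$. Their cost gives $C_1\le2n+16$.

**The boundary.** Let $(\eta,\xi)$ be feasible in (3) with $p=\gamma=\frac12$. Let $w$ be the total $\eta$-weight of class 2, and let $w_a$ be the weight of its plans that play $a$ at $x_0$.

For $a\ge1$, adding $(n+3,0)$ to $\theta_a$ gives a member of $\mathrm{Alt}_1$. Therefore $w_a+\epsilon w\ge2/(n+3)^2$. On class 2 we have $g^1=g^2+1$, and $g^2\ge(1-\epsilon)n$ for plans that play some $a\ge1$ at $x_0$. Since $\xi\ge\eta$, class 2 costs at least

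$$\frac w2+(1-\epsilon)n\sum_{a\ge1}w_a\ \ge\ \frac{2(1-\epsilon)n^3}{(n+3)^2},$$

provided $\epsilon n^3\le\frac12$. Also $\xi_{e_3}\ge n^2$, so class 3 costs at least $n/2$.

Thus $C_1(\frac12,\frac12)\ge\frac52n-O(1)$, while $\max\{C_1,C_2\}\le2n+16$. As $n\to\infty$, the ratio approaches $5/4$.

## 6 Appendix

### 6.1 Proof of Lemma 1

(a) Every agent has $U=\mathbb E\sum_eN_ev_e\le\mathbb EW$. An agent that knows $\theta$ can apply the Fact with $w_j=(u_j)_+$, skipping any selected user of negative value. Hence $\mathbb EW-O(1)\le U^*\le\mathbb EW$.

(b) Apply the Fact with the true values on the first $i$ ranks and zero on the others. The rule's expected value from those ranks is within $O(1)$ of the hindsight optimum restricted to them. The unrestricted optimum is larger by $O((b-Z)_+)$.

Now apply the Fact with value 1 on the first $i$ ranks and zero on the others. In expectation the rule serves at least $\mathbb E\min\{b,Z\}-c_\phi$ users of those ranks. It therefore serves at most $\mathbb E(b-Z)_++c_\phi$ others. Each of these has bounded value, so the claim follows. ∎

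### 6.2 Proof of Lemma 2

The case $i=0$ is trivial. The quantity $I$ is nondecreasing in $m$. If the claim fails, then for every $m$ there is $\theta^m\notin\Theta_i$ whose weighted divergence is at most $1+1/m$.

The term $\epsilon\mathbf 1$ makes this sequence bounded. Let $\theta'$ be a limit point. Then $\theta'\notin\Theta_i$ because $\Theta_i$ is open, and $D_{e_j}(\theta,\theta')=0$ for $j\le i'$. Since $\theta'\ne\theta$, the term $\epsilon\mathbf 1$ contributes a positive amount, so $\sum_e\eta_eD_e(\theta,\theta')<1$.

The plans $e_1,\dots,e_i$ have the same values under $\theta'$ as under $\theta$. As $\theta'\notin\Theta_i$, some other plan $e$ satisfies

$$v_e(\theta')\ge\max\{u_{j(e)},u_i\}>v_e(\theta).$$

For small $\alpha>0$, the point $\theta+(1+\alpha)(\theta'-\theta)$ therefore lies in $\mathrm{Alt}_i$. It has zero divergence on $e_1,\dots,e_{i'}$, and its $\eta$-weighted divergence is below 1. This contradicts the hypothesis. ∎

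### 6.3 Proof of Lemma 3

Condition on the contexts. Then $\|\hat\theta-\theta\|_V^2=\|P\varepsilon\|^2$, where $\varepsilon$ is the noise vector and $P$ is an orthogonal projection of rank at most $d$. For an independent standard Gaussian vector $\zeta$ and $0<\alpha<1$,

$$\mathbb E\exp(\alpha\|P\varepsilon\|^2/2)=\mathbb E\exp(\sqrt\alpha\langle P\zeta,\varepsilon\rangle)\le\mathbb E\exp(\alpha\|P\zeta\|^2/2)\le(1-\alpha)^{-d/2}.$$

Since $\theta\notin\Theta$, certification implies $\|P\varepsilon\|^2/2\ge\beta$, where $\beta=c\ell+\sqrt\ell\le2\ell$. Apply Markov's inequality with $\alpha=1-1/\beta$. ∎

### 6.4 Proof of Theorem 1

**Proof of step 1.** Fix a consistent algorithm. We may assume that the lower limit in (a) is finite, and we pass to a subsequence that attains it. By Lemma 1(a), $\mathbb E_\theta L=O(\ell)$ and $\mathbb E_{\theta'}L\le T^{o(1)}$ for every $\theta'$.

Let $Z_j$ count the users of class $j$, and let $M_j$ count those who are skipped. A subscript $\le i$ denotes a sum over classes. Let $\bar N=\sum_eN_e$.

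If $Z_{\le i-1}\le B\le Z_{\le i}$, then $W=u_iB+\sum_{j<i}Z_j(u_j-u_i)$. Rearranging gives

$$L=\langle N,g^i\rangle+\sum_{j<i}M_j(u_j-u_i)+u_i(B-\bar N). \tag{6}$$

All terms on the right are nonnegative.

Put $t_1=\lfloor T/\ell\rfloor$, $r=\sqrt T\,\ell^{-1/4}$ and $\sigma=\max\{s,\sqrt T\}/\ell$. Split $Z_j=Z_j'+Z_j''$ into the arrivals up to and after round $t_1$. Let $S''=B-q_kt_1-Z''_{\le k}$, which has mean $s$. Define

$$A=\Big\{\sum_j|Z_j'-\phi_jt_1|\le r\Big\},\qquad F=\Big\{\sum_j|Z''_j-\phi_j(T-t_1)|\le T^{3/5}\Big\},$$

$$F^+=F\cap\{S''\ge r+\sigma\},\qquad F^-=F\cap\{S''\le-r\}.$$

Chebyshev's inequality gives $\mathbb P(A)\to1$ and $\mathbb P(F)\to1$. Since $r+\sigma=o(\max\{s,\sqrt T\})$, the central limit theorem gives $\mathbb P(F^+)\to p$ and $\mathbb P(F^-)\to1-p$. These limits are immediate when $k=0$. The events $F^\pm$ are independent of the history up to round $t_1$.

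By (2), we have two cases.

- On $A\cap F^+$, we have $Z_{\le k}+\sigma\le B\le Z_{\le k+1}$. So (6) holds with $i=k+1$.
- On $A\cap F^-$, we have $Z_{\le k-1}\le B\le Z_{\le k}\le B+2T^{2/3}$. So (6) holds with $i=k$.

Let $N(t_1)$ be the vector of plan counts up to round $t_1$, and define

$$\eta_T=\mathbb E_\theta[N(t_1)\mid A]/\ell,\qquad \xi_T=\mathbb E_\theta[N\mid A\cap F^+]/\ell.$$

When $p=0$, omit $\xi_T$ and all terms containing it. By independence, conditioning also on $F^+$ or $F^-$ does not change $\eta_T$. Hence $\xi_T\ge\eta_T$, and

$$\mathbb E_\theta L/\ell\ge\mathbb P(A)\big[\mathbb P(F^-)\langle\eta_T,g^k\rangle+\mathbb P(F^+)\langle\xi_T,g^{k+1}\rangle\big]. \tag{7}$$

Let $i'=k$ if $p<1$, and $i'=k+1$ if $p=1$. By (7), the coordinates of $\eta_T$ outside $e_1,\dots,e_{i'}$ are bounded. So are those of $\xi_T$ outside $e_1,\dots,e_{k+1}$. Pass to a subsequence along which these coordinates converge. Call the limits $\eta$ and $\xi$, with the remaining coordinates set to zero. Then

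$$\liminf R/\ell\ge(1-p)\langle\eta,g^k\rangle+p\langle\xi,g^{k+1}\rangle. \tag{8}$$

**Proof of step 2.** Let $E$ be an event determined by the class sequence, and let $G$ be determined by the history up to round $t$. The class sequence has the same law under every parameter. Condition on that sequence, apply the chain rule for divergence, and average over $E$. Data processing then gives

$$\sum_e\mathbb E_\theta[N_e(t)\mid E]\,D_e(\theta,\theta')\ge\mathbb P_\theta(G\mid E)\log\frac1{\mathbb P_{\theta'}(G\mid E)}-\log2. \tag{9}$$

*The early constraint.* Let $\theta'\in\mathrm{Alt}_k$ have zero divergence on $e_1,\dots,e_{i'}$. In particular $k\ge1$. Call a round *exceptional* if it skips a user of the best $k$ classes or uses a plan outside $e_1,\dots,e_{i'}$. Let $G$ be the event that at most $\phi_{\min}t_1/4$ of the first $t_1$ rounds are exceptional, where $\phi_{\min}=\min_j\phi_j$.

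We claim that $\mathbb P_\theta(G\mid A)\to1$. Given $A$, the expected number of early uses of the other plans is $O(\ell)$. On $A\cap F^+$, (6) gives $M_{\le k}=O(L)$. On $A\cap F^-$, it gives

$$M_{\le k}=(Z_{\le k}-B)+(B-\bar N)+\sum_{j(e)>k}N_e\le2T^{2/3}+O(L).$$

The claim follows from Markov's inequality.

On $A\cap G$, each class has at least $n=\lfloor\phi_{\min}t_1/2\rfloor$ early rounds that are not exceptional. Choose a plan $e$ with

$$\Delta=v_e(\theta')-\max\{u_{j(e)},u_k\}>0.$$

Reassign the users in $n$ such rounds of class $j(e)$ to plan $e$. For each of them that had been skipped, drop one non-exceptional user of class $k$. This assignment respects the budget.

Every replaced or dropped plan is among $e_1,\dots,e_{i'}$, so its value is the same under $\theta'$ as under $\theta$. The reassignment therefore gains at least $n\Delta$ under $\theta'$. Hence $L\ge n\Delta$ on $A\cap G$ under $\theta'$, and $\mathbb P_{\theta'}(G\mid A)\le T^{-1+o(1)}$. By (9),

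$$\sum_e\eta_eD_e(\theta,\theta')\ge1. \tag{10}$$

*The surplus constraint.* Let $p>0$ and $\theta'\in\mathrm{Alt}_{k+1}$. Now let $G$ be the event that $N_{e_j}\ge\sigma/2$ for all $j\le k+1$ and $M_j\ge\sigma/2$ for all $j>k+1$.

On $A\cap F^+$, identity (6) bounds three quantities by $O(L)$: the uses of plans outside $e_1,\dots,e_{k+1}$, the skips $M_{\le k}$, and the unused budget. On this event we also have $B-Z_{\le k}\ge\sigma$ and $Z_j\ge\sigma$ for all $j$. So each count in the definition of $G$ is at least $\sigma-O(L)$. Thus $\mathbb P_\theta(G\mid A\cap F^+)\to1$.

Choose $e$ with $v_e(\theta')>\max\{u_{j(e)},u_{k+1}\}$, and suppose $G$ holds. If $j(e)\le k+1$, replace $\lfloor\sigma/2\rfloor$ uses of $e_{j(e)}$ by $e$. Otherwise, move that many units from $e_{k+1}$ to skipped users of class $j(e)$, and serve them with $e$. In both cases the gain under $\theta'$ is $\Omega(\sigma)$.

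Since $\mathbb P(A\cap F^+)\to p>0$, we get $\mathbb P_{\theta'}(G\mid A\cap F^+)\le T^{-\gamma+o(1)}$. By (9), $\xi\in\gamma\mathcal N_{k+1}$.

*Conclusion of (a).* We turn the limits into a feasible pair for (3). Maxima of vectors are taken coordinatewise.

- If $0<p<1$, then (10) says that $\eta\in\mathcal N_k$. Replacing $\xi$ by $\max\{\xi,\eta\}$ changes only its $e_{k+1}$ coordinate, which has zero cost.
- If $p=0$, then again $\eta\in\mathcal N_k$. Take $\xi$ to be a large multiple of $\mathbf 1$.
- If $p=1$, then (10) and Lemma 2 give $\eta'=\eta+\epsilon\mathbf 1+m\mathbf 1_{\le k+1}\in\mathcal N_k$. The pair $(\eta',\max\{\xi,\eta'\})$ is feasible and costs $\langle\xi,g^{k+1}\rangle+O(\epsilon)$. Let $\epsilon\to0$.

In each case the right side of (8) is at least $C_k(p,\gamma)$.

**Proof of step 3.** We first allow $\theta$ to be arbitrary.

*Loss per round.* We use the compensated coupling of [5]. Let $W_t(b)$ be the hindsight optimum for rounds $t,\dots,T$ with $b$ units, and let $b_t$ be the budget before round $t$. Let $\lambda_t$ be the $b_t$-th largest of the numbers $(u_{j_{t'}})_+$ with $t'>t$. Set $\lambda_t=0$ if there are too few, and $\lambda_t=\infty$ if $b_t=0$.

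For $b_t\ge1$ we have

$$W_t(b_t)=W_{t+1}(b_t-1)+\max\{u_{j_t},\lambda_t\},\qquad W_{t+1}(b_t)=W_{t+1}(b_t-1)+\lambda_t.$$

Telescoping gives $L=\sum_tL_t$, where

$$L_t=\begin{cases}\max\{u_{j_t},\lambda_t\}-v_e&\text{if plan $e$ is used,}\\(u_{j_t}-\lambda_t)_+&\text{if the user is skipped.}\end{cases} \tag{11}$$

Each $L_t$ is nonnegative and bounded. The sum from any round onward is the loss on the remaining problem.

*Typical arrivals.* Let $E_1$ be the event that, in every interval of $w$ rounds, each class $j$ occurs $\phi_jw\pm\ell\sqrt w$ times. Hoeffding's inequality gives $\mathbb P(E_1^c)=o(1/T)$.

On $E_1$, all sampling phases together last $O(\ell^2)$ rounds. Let $S$ be $B$ minus the total number of users in the first $\hat k$ ranks. Let $S_t$ be $b_t$ minus the number of such users after round $t$. Default actions spend one unit on exactly these users. So on $E_1$, until the Budget-Ratio rule starts,

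$$S_t=S+O(\ell^2),\qquad S=\hat s+O(\ell\sqrt T).$$

By (2), applied to the estimated ranking, one of the following holds throughout this period.

- **(W)** We have $\hat s\le T^{2/3}$. Then $\hat k\ge1$, $|S_t|\le2T^{2/3}$, and every class has $\Omega(T^{3/4})$ users still to come.
- **(N)** We have $\hat s>T^{2/3}$. Then $t=O(\ell^2)$ and $S_t\ge T^{2/3}/2$. Rank $\hat k+1$ has at least $S_t+T^{2/3}/2$ users still to come, and the condition of step 5 holds if that step is reached.

In both cases neither budget nor time runs out during sampling.

*Rounds outside sampling.* For each plan, draw in advance three independent sequences of context–reward pairs. They supply the warm-up, the tests and the fallback, and they are independent of the class sequence. The results of both tests are then defined whether or not the tests are run.

Given the warm-up, Lemma 3 shows that the first test certifies a false set with probability $o(1/T)$. With probability $1-o(1/T)$, the fallback's sample means respect every strict inequality among the plan values and zero. Since $L=O(T)$, failures of these two kinds contribute $o(1)$, as does $E_1^c$. We exclude these two failures from now on.

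In step 4 we have $\theta\in\hat\Theta_{\hat k}$. By (W), on $E_1$ the price $\lambda_t$ is either the value of rank $\hat k$ or the largest of the numbers $(u_j)_+$ over the lower ranks. At either price, (11) shows that the default action has zero loss.

The Budget-Ratio rule starts at a stopping time. Given the pre-drawn samples and the past, the later arrivals are therefore still independent with law $\phi$. After a fallback, the Fact bounds the expected remaining loss by $O(1)$. Otherwise we apply Lemma 1(b) in three cases.

- The condition of step 5 fails. Take $i=\hat k$. On $E_1$ we have $b-Z\le-T^{2/5}+O(\ell T^{3/8})<0$.
- The second test certifies correctly. Take $i=\hat k+1$. On $E_1$, (W) and (N) give $b-Z\le0$.
- The second test certifies falsely. Take $i=\hat k$. On $E_1$ we have $(b-Z)_+=O(\ell T^{\hat\gamma})$. Given the warm-up, this case has probability $O(\ell^{d/2}\exp(-\sqrt\ell)T^{-\hat\gamma})$ by Lemma 3.

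Outside $E_1$, bound $(b-Z)_+$ by $T$. Taking expectations, the three cases contribute $O(1)$ in total. Writing $L^{\mathrm{samp}}$ for the loss during the sampling phases, we obtain

$$\mathbb EL\le\mathbb E[L^{\mathrm{samp}}\mathbb 1_{E_1}]+O(1). \tag{12}$$

On $E_1$ we have $L^{\mathrm{samp}}=O(\ell^2)$. This proves the $O(\log^2T)$ bound at every parameter.

*The tests pass at a regular parameter.* Now let $\theta$ be regular, and put $\delta=\ell^{-1/8}$. Let $E_2$ be the event that the following holds for every warm-up or test sequence, every $n\ge\sqrt\ell$, and every context $x$ of that sequence's class $j$. Among the first $n$ entries, $x$ occurs at least $(1-\delta)n\mu_j(x)$ times, and the average noise of those occurrences is at most $\delta$ in absolute value. Sub-Gaussian tail bounds give

$$\mathbb P(E_2^c)\le\sum_{n\ge\sqrt\ell}O(\exp(-\Omega(n\delta^2)))=o(\ell^{-2}).$$

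So $E_2^c$ contributes $o(1)$ to (12).

On $E_2$, a sample with quotas $n_e\ge\sqrt\ell$ satisfies, for all $\vartheta$ and $\theta'$,

$$\tfrac12\|\vartheta-\theta'\|_V^2\ge(1-\delta)\sum_en_eD_e(\vartheta,\theta'),\qquad\|\hat\theta-\theta\|_V^2\le\delta^2\sum_en_e. \tag{13}$$

The second inequality holds because the features are constant on each plan–context group. Thus $\|P\varepsilon\|$ is at most the norm of the vector that replaces each noise term by its group average.

For the warm-up, (13) gives $\|\tilde\theta-\theta\|=O(\delta)$. The ranking is therefore correct, $(\hat k,\hat s,\hat p,\hat\gamma)=(k,s,p_T,\gamma_T)$, and $\hat g^i=g^i+O(\delta)$.

Fix $\epsilon>0$ and an $\epsilon$-optimal pair $(\eta^0,\xi^0)$ for (3). Apply Lemma 2 to $\eta^0$ and to $\xi^0/\gamma$. For a large fixed $m$, the pair

$$\eta^1=\eta^0+\epsilon\mathbf 1+m\mathbf 1_{\le k},\qquad\xi^1=\xi^0+\epsilon\mathbf 1+m\mathbf 1_{\le k+1}$$

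satisfies $\eta^1\le\xi^1$, $I(\eta^1,\theta,\Theta_k)>1$ and $I(\xi^1,\theta,\Theta_{k+1})>\gamma$. The terms containing $m$ have zero cost, so the pair costs at most $C_k(p,\gamma)+O(\epsilon)$.

By continuity of $I$, this pair is feasible in step 2 for large $T$. Since $\delta\kappa\to0$, the pair chosen by the algorithm satisfies, uniformly on $E_2$,

$$(1-p_T)\langle\eta,g^k\rangle+p_T\langle\xi,g^{k+1}\rangle\le C_k(p,\gamma)+O(\epsilon)+o(1). \tag{14}$$

Consider either test, with level $c$. Its quotas lie between $\ell/\kappa$ and $\kappa\ell+1$. By (13), $\|\hat\theta-\tilde\theta\|_V=O(\delta\sqrt{\kappa\ell})$. Every $\theta'$ outside the tested set therefore satisfies

$$\|\hat\theta-\theta'\|_V\ge\sqrt{2(1-\delta)(c+\kappa^{-1})\ell}-O(\delta\sqrt{\kappa\ell})\ge\sqrt{2(c\ell+\sqrt\ell)} .$$

The last step uses $\delta\sqrt\kappa+\ell^{-1/2}=o(1/\kappa)$. So both tests pass on $E_2$, and the fallback is not used.

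*Cost of sampling.* The warm-up lasts $O(\sqrt\ell)$ rounds in expectation. For steps 3 and 5, work on $E_1\cap E_2$ and use (W), (N) and (11).

- If $S<-2T^{2/5}$, then $\lambda_t=u_k$ during sampling, and the condition of step 5 fails. The loss is $\ell\langle\eta,g^k\rangle+O(1)$.
- If $S>2T^{2/5}$, then $\lambda_t=u_{k+1}$ during sampling. The loss is at most $\ell\langle\xi,g^{k+1}\rangle+O(1)$.
- Otherwise the loss is $O(\ell^2)$.

On $E_2$ we have $S=B-Z_{\le k}$. The variable $B-Z_{\le k}$ is independent of the pre-drawn samples, and hence of $E_2$, $\eta$ and $\xi$. By the Berry–Esseen theorem, it falls in the three ranges with probabilities $1-p_T$, $p_T$ and $0$, each up to $O(T^{-1/10})$. This is immediate when $k=0$.

Combining (12), (14) and Lemma 1(a) gives $\limsup R/\ell\le C_k(p,\gamma)+O(\epsilon)$. Letting $\epsilon\to0$ proves (b). ∎

It remains to check the identity $C_{i-1}(1,1)=C_i$ used in the non-boundary cases. The inequality $\ge$ is immediate. For the reverse, take $\xi\in\mathcal N_i$. Lemma 2 gives a vector $\xi'$ with $I(\xi',\theta,\Theta_i)>1$ at extra cost $O(\epsilon)$. Since $\Theta_i\subseteq\Theta_{i-1}$, this vector lies in both $\mathcal N_i$ and $\mathcal N_{i-1}$. So $(\xi',\xi')$ is feasible in (3).

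### 6.5 Proof of Theorem 2

Dropping the constraint $\xi\ge\eta$ from (3) gives the lower bound in (4). For the upper bound, take any $\eta\in\mathcal N_k$ and $\eta'\in\mathcal N_{k+1}$, and put $\xi=\eta+\gamma\eta'$. This pair is feasible. Since $g^{k+1}\le g^k$, it costs at most $\langle\eta,g^k\rangle+p\gamma\langle\eta',g^{k+1}\rangle$.

Setting $p=\gamma=\frac12$ gives the two factors. Sections 5.1 and 5.2 show that they are sharp. ∎

## 7 Conclusions

For a fixed regular instance with finitely many contexts and Gaussian noise, the optimal regret of a consistent algorithm at a budget boundary is $(C_k(\frac12,\frac12)+o(1))\log T$. The boundary adds no polynomial term, and it raises the constant by at most a quarter over the harder neighbouring case. It also changes when exploration should happen: an algorithm that finishes exploring early can lose an unbounded factor.

These results are asymptotic and are not uniform in the gaps or the class probabilities. They do not replace worst-case bounds for infinite context sets. Algorithm 1 enumerates plans, so we make no claim about its running time. Continuous contexts and several resources remain to be treated.
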